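\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{indentfirst}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}

\begin{document}
\title{Guaranteed Inverse Stackelberg Solutions for Games with Many Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse Stackelberg solution presupposes that the followers select the Nash equilibrium which is best for the leader. We study when this assumption can be dropped. For static games with continuous payoffs and compact strategy sets, those of the followers having no isolated points, we characterize what the leader can guarantee against all pure approximate equilibria. If there are at least two followers and the strategy sets are convex bodies, then for an open dense set of payoffs every outcome that satisfies the incentive constraints strictly can be made the only pure equilibrium. If the leader's set has dimension at least two, the same holds for correlated equilibria. We also prove uniqueness in pure open-loop strategies for strict outcomes of differential games with smooth terminal payoffs and generic running payoffs.
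\end{abstract}
{\small\noindent\textbf{Keywords:} Inverse Stackelberg games; guaranteed payoff; unique implementation; differential games.

\vspace{6pt}\noindent\textbf{AMS Subject Classification.} 91A65, 91A10, 91A23, 49N70.}

\section{Introduction}

This paper concerns the selection of equilibrium in inverse Stackelberg games. In such a game the leader commits to a reaction to the followers' strategies \cite{HLO}, and the followers then play a Nash game. Averboukh \cite{Av} described the solutions of static and differential games of this kind with compact strategy sets. His leader prescribes a profile and punishes any follower who deviates from it alone. The profile becomes an equilibrium, possibly one of many, and the followers are assumed to choose it. The construction makes no use of the leader's reaction to joint deviations. Can she use this reaction to remove all the other equilibria?

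For one follower the payoff that the leader can guarantee is given by Germeier's theorem \cite{Ger}. Gorelov \cite{Gor} considered the guaranteed payoff against several Nash followers. He computed it for a leader who does not react to the followers, and showed by an example that the case of a reacting leader involves essential difficulties. Ordinary Stackelberg games with a pessimistic leader are studied in \cite{CGM} and \cite{LZZ}; the latter paper also works with approximate equilibria. In contract theory unwanted equilibria are removed by individual transfers \cite{Seg}, \cite{Win}, or by transfers and messages \cite{Ma}. Our leader has neither. Her action affects the payoffs in an arbitrary continuous way, and she observes only the followers' actions.

We characterize the guaranteed payoff against pure approximate equilibria in static games with any number of followers, provided that their strategy sets have no isolated points. The answer depends on the paths along which one follower at a time improves his payoff while the leader changes her action at will. The guaranteed payoff can be $n$ times smaller than the payoff of \cite{Av}. However, such a loss is exceptional. If $n\geq2$ and the strategy sets are convex bodies, then for an open dense set of payoffs every outcome satisfying the constraints of \cite{Av} strictly can be made the only pure equilibrium. For a residual set of continuous payoffs the two values coincide. When the leader's set has dimension at least two, mixed and correlated equilibria can generically be removed as well. For differential games we give a sufficient condition for uniqueness in pure strategies and show that it is generic; we do not obtain a full characterization there.

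Several tools are borrowed. The modulo and integer games come from implementation theory \cite{Mas}, \cite{Sai} (see \cite{Jac} for a critique). Here they are played through small changes of the actions. The set $\Sc(U)$ below is related to the sets that Sj\"ostr\"om \cite{Sj} obtains by iterated elimination. Improvement paths and the test by cycles of length four go back to \cite{MS}, and the commutator argument is the usual one of nonholonomic control.

Section \ref{sec_static} deals with static games: first the characterization, then generic payoffs, then correlated equilibria. Section \ref{sec_diff} treats differential games. Section \ref{sec_ex} establishes the existence of the strategies needed there.

\section{Static Games}\label{sec_static}
\subsection{Characterization of the Guaranteed Payoff}

Player $0$ is the leader and players $1,\ldots,n$ are the followers. Their strategy sets $P_0,\ldots,P_n$ are compact metric spaces. Throughout Section \ref{sec_static} \emph{the sets $P_1,\ldots,P_n$ have no isolated points}. Put $P=P_1\times\ldots\times P_n$ and $W=P_0\times P$, with the maximum metric. Elements $u$ of $P$ are profiles, and elements $w=(u_0,u)$ of $W$ are outcomes. Player $i$ maximizes a continuous function $J_i$ on $W$.

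An incentive strategy is a map $\alpha:P\to P_0$. The outcome of a profile $u$ is $(\alpha[u],u)$, and $J_i[\alpha,u]=J_i(\alpha[u],u)$. The set of $\eps$-equilibria is
$$\Eq_\eps(\alpha)=\{u:\ J_i[\alpha,u_i',u_{-i}]\leq J_i[\alpha,u]+\eps\ \mbox{ for all } i\geq1,\ u_i'\in P_i\},$$
and $\Eq(\alpha)=\Eq_0(\alpha)$. For $i\geq 1$ put
$$m_i(u_0,u)=J_i(u_0,u)-\max_{u_i'}\min_{u_0'}J_i(u_0',u_i',u_{-i}).$$
Let $\mathcal{B}$ be the set where all $m_i$ are nonnegative, and let $\mathcal{B}^\circ$ be the set where all of them are positive. By \cite[Lemma 3]{Av}, $\mathcal{B}$ is the set of equilibrium outcomes of all incentive strategies. Put
$$V=\sup_{\mathcal{B}}J_0,\qquad V^\circ=\sup_{\mathcal{B}^\circ}J_0,\qquad \sup\varnothing=-\infty.$$
Thus $V$ is the leader's payoff at an inverse Stackelberg solution.

\begin{De}\label{def_G}
The guaranteed payoff of the leader is
$$G=\sup_{\alpha:\ \Eq(\alpha)\neq\varnothing}\ \ \sup_{\eps>0}\ \ \inf_{u\in\Eq_\eps(\alpha)}J_0[\alpha,u].$$
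Let $U\subset W$ be open and $w^*=(u_0^*,u^*)\in U$. A strategy $\alpha$ \emph{enforces $U$ at $w^*$} if $\alpha[u^*]=u_0^*$, $u^*\in\Eq(\alpha)$, and for some $\eps>0$ the outcomes of all $\eps$-equilibria lie in a compact subset of $U$.
\end{De}

Clearly $G\leq V$. Moreover, $G>c$ if and only if the set $\{J_0>c\}$ can be enforced at one of its points.

\begin{De}
We write $w\to_i w'$ if the outcomes $w,w'$ have the same $u_{-i}$ and $J_i(w')>J_i(w)$. Here $i\geq1$, and both $u_0$ and $u_i$ may change. A \emph{path} is a finite sequence of such improvements, possibly of length zero. A \emph{lasso} is a path whose last outcome coincides with an earlier one. Denote by $\Sc(U)$ the set of initial outcomes of lassos and of paths ending in $U$. The game is \emph{cyclic} if for every $u\in P$ there is $u_0$ with $(u_0,u)\in\Sc(\varnothing)$.
\end{De}

Consider two conditions on $U$ and $w^*$. Neither involves incentive strategies.
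\begin{itemize}
\item[(A)] For every $u\in P$ there is $u_0$ with $(u_0,u)\in\Sc(U)$.
\item[(B)] For every follower $i$ there is a compact set $K_i\subset P_0\times P_i\times\{u^*_{-i}\}$ that projects onto $P_i$ and on which $J_i\leq J_i(w^*)$. Each $w\in K_i$ with $J_i(w)=J_i(w^*)$ either lies in $U$ or satisfies $w\to_jw'$ for some $j\neq i$ and $w'\in\Sc(U)$.
\end{itemize}

\begin{Lm}\label{lm_nec}
If $\alpha$ enforces $U$ at $w^*$, then (A) and (B) hold.
\end{Lm}
\begin{proof}
Let the compact set $D\subset U$ contain the outcomes of all $\eps$-equilibria, and let $Q$ be the closure of $\{(\alpha[u],u):u\in P\}$. At a profile whose outcome is outside $D$ some follower can gain more than $\eps$. Passing to subsequences, we see that every $w\in Q\setminus D$ has an improvement $w\to_jw'\in Q$ with gain at least $\eps$.

We claim that $Q\subset\Sc(U)$. Start at $w^0\in Q$ and apply such improvements. Either we reach $D$, or we obtain an infinite sequence $w^0,w^1,\ldots$ In the second case choose $\rho>0$ so that every payoff changes by less than $\eps/2$ over distances less than $\rho$. Choose $k<l$ such that $w^k$ and $w^l$ are at distance less than $\rho$. For each follower $j$ who moves between $w^k$ and $w^l$, replace his strategy, from his last such move onward, by his strategy in $w^k$. Replace also the leader's strategy in $w^l$ by that in $w^k$. Every outcome is shifted by less than $\rho$, so all steps remain improvements. The last outcome is now $w^k$, and we have a lasso. This proves the claim, and (A) follows.

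Let $K_i$ be the closure of the set of outcomes of the profiles $(u_i,u^*_{-i})$. Since $u^*\in\Eq(\alpha)$, we have $J_i\leq J_i(w^*)$ on $K_i$. Let $w\in K_i\setminus D$ and $J_i(w)=J_i(w^*)$. Then $w$ is a limit of outcomes of profiles which are not $\eps$-equilibria and at which follower $i$ can gain less than $\eps$. At each of them another follower gains more than $\eps$. In the limit we get $w\to_jw'\in Q$ with $j\neq i$.
\end{proof}

\begin{Lm}\label{lm_suf}
If $w^*\in U$ and (A), (B) hold, then some strategy enforces $U$ at $w^*$.
\end{Lm}
\begin{proof}
A box is a product $B=B_0\times\ldots\times B_n$ of nonempty open sets $B_k\subset P_k$. A \emph{net} is a finite indexed family of boxes in which each box $B$ is of one of two types. Either $B$ is \emph{terminal}, and its closure lies in $U$; or $B$ is assigned a follower $j$ (the mover) and a box $B'$ of the family (the successor) such that
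\begin{equation}\label{box}
B'_k=B_k\ \mbox{ for }k\neq0,j,\qquad \inf_{B'}J_j-\sup_BJ_j>0.
\end{equation}
Given a lasso or a path ending in $U$, the balls of a small common radius around its outcomes form a net. A finite union of nets is a net. By (A) and compactness there is a net whose boxes have projections covering $P$.

By (B), each point of $K_i$ has a neighborhood of one of the following kinds:
\begin{itemize}
\item[(i)] a set $O$ with $J_i(w^*)-\sup_OJ_i>0$;
\item[(ii)] a terminal box;
\item[(iii)] a box of some net with a mover $j\neq i$.
\end{itemize}
Cover each $K_i$ by finitely many such neighborhoods. Let $\mathcal{N}$ be the union of all the nets and terminal boxes chosen so far. Take $\eps>0$ less than the finitely many differences in (\ref{box}) and (i).

For each $B\in\mathcal{N}$ fix $b(B)\in B_0$. For each follower $i$, each $B\in\mathcal{N}$ and each $l\in\{1,\ldots,n\}$ choose a \emph{marked point} $v(i,B,l)\in B_i\setminus\{u_i^*\}$. Since $B_i$ is infinite, these points can be taken distinct. The point $v(i,B,l)$ has label $l$, and unmarked points have label $0$. The \emph{winner} at a profile is the follower whose number is congruent modulo $n$ to the sum of the labels. Call $i$ a deviator if $u_i\neq u_i^*$. Define $\alpha$ by two rules.
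\begin{enumerate}
\item Put $\alpha[u^*]=u_0^*$. If $i$ is the only deviator, choose $\alpha[u]$ so that the outcome is in $K_i$.
\item Let there be at least two deviators. If the winner $i$ plays $v(i,B,l)$ and $u$ lies in the projection of $B$, put $\alpha[u]=b(B)$. Otherwise put $\alpha[u]=b(B)$ for the first box $B$ whose projection contains $u$.
\end{enumerate}
Rule 1 gives $u^*\in\Eq(\alpha)$.

Suppose that the outcome of $u$ lies in a box $B$ with mover $j$, and that $u_{-j}\neq u^*_{-j}$. Follower $j$ can switch to $v(j,B',l)$ with $l$ chosen to make him the winner. Rule 2 applies to the new profile and puts its outcome in $B'$. Hence he gains more than $\eps$.

Now let $u\in\Eq_\eps(\alpha)$, $u\neq u^*$. If there are at least two deviators, then the outcome lies in a box of $\mathcal{N}$, and $u_{-j}\neq u_{-j}^*$ for all $j$. So the box is terminal. If $i$ is the only deviator, the outcome lies in a chosen neighborhood for $K_i$. Kind (i) is impossible, since $i$ could return to $u_i^*$. Kind (iii) is impossible by the previous paragraph. Thus the outcome of every $\eps$-equilibrium other than $u^*$ lies in a terminal box.
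\end{proof}

\begin{Lm}\label{lm_cyc}
The game is cyclic if and only if $\Eq_\eps(\alpha)=\varnothing$ for some $\alpha$ and $\eps>0$. In this case one can choose a Borel map $\alpha$, a number $\eps>0$ and finite sets $F_i\subset P_i$ so that at every profile some follower $i$ gains more than $\eps$ by switching to a point of $F_i$.
\end{Lm}
\begin{proof}
If $\Eq_\eps(\alpha)=\varnothing$, the claim in the proof of Lemma \ref{lm_nec} applies with $D=U=\varnothing$. Conversely, a cyclic game has a net without terminal boxes whose projections cover $P$. Use rule 2 at all profiles, and let $F_i$ be the set of marked points.
\end{proof}

Put $\Lambda=\sup\{c:\mbox{(A) holds for }U=\{J_0>c\}\}$. In a cyclic game $\Lambda=+\infty$.

\begin{Th}\label{th_static}
Let the strategy sets be compact, those of the followers having no isolated points, and let the payoffs be continuous.
\begin{enumerate}
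\item An open set $U$ can be enforced at $w^*\in U$ if and only if (A) and (B) hold. In particular, $G$ is the supremum of all $c$ such that (A) and (B) hold for $U=\{J_0>c\}$ and some $w^*\in U$.
\item We have $\min\{V^\circ,\Lambda\}\leq G\leq\min\{V,\Lambda\}$. Thus $G=\min\{V,\Lambda\}$ whenever $V^\circ=V$.
\item If the game is cyclic and $w^*\in\mathcal{B}^\circ$, then there are $\alpha$ and $\eps>0$ such that $\alpha[u^*]=u_0^*$ and $\Eq(\alpha)=\Eq_\eps(\alpha)=\{u^*\}$.
\end{enumerate}
\end{Th}
\begin{proof}
Lemmas \ref{lm_nec} and \ref{lm_suf} give the first statement. If $w^*\in\mathcal{B}^\circ$, then (B) holds with
$$K_i=\{w\in P_0\times P_i\times\{u^*_{-i}\}:\ J_i(w)\leq J_i(w^*)-m_i(w^*)\}.$$
This gives the second statement. These sets are covered by neighborhoods of kind (i). So in a cyclic game the construction of Lemma \ref{lm_suf} needs no terminal boxes, which gives the third statement.
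\end{proof}

Let us compare this with the case of one follower. There the relation $\to_1$ is transitive and there are no lassos, so
$$\Lambda=\inf_{u}\max\Bigl\{\max_{u_0}J_0(u_0,u),\ \sup\{J_0(w):J_1(w)>\min_{u_0}J_1(u_0,u)\}\Bigr\}.$$
Let $E$ be the set of maximin strategies of the follower. For $u\in E$ the second term equals $V^\circ$ and the first is at most $V$. For $u\notin E$ the second term is at least $V$. Hence $\Lambda=\max\{V^\circ,\min_{u\in E}\max_{u_0}J_0(u_0,u)\}$, which is Germeier's formula.

With several followers a gap can occur even if $V^\circ=V$. Let all strategy sets be $[0,1]$, and let
\begin{equation}\label{example}
J_0=\frac1n\sum_{i=1}^nu_i,\qquad J_i=u_0-u_i.
\end{equation}
Here $u_i$ is an effort and $u_0$ is a common bonus. We have $m_i=u_0-u_i$, so $V^\circ=V=1$. The function $\Pi=u_0-\sum_{i=1}^nu_i$ increases along paths. Hence there are no lassos, and every path from $(u_0,0)$ stays in $\{\Pi\geq0\}\subset\{J_0\leq1/n\}$. On the other hand, $(0,u)\to_1(1,1-\eta,u_{-1})$ for all $u$ and $\eta\in(0,1)$. Therefore $G=\Lambda=1/n$.

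The next statement explains the role of $\eps$ in Definition \ref{def_G}. Exact equilibria can be removed even in game (\ref{example}), simply by making best replies unattainable. We use the following condition.
\begin{itemize}
\item[(I)] For all $u\in P$ and $i\geq1$ the function $J_i(\cdot,u)$ is not constant.
\end{itemize}

\begin{Prop}
If all strategy sets are connected and (I) holds, then for every $w^*\in\mathcal{B}^\circ$ there is $\alpha$ with $\alpha[u^*]=u_0^*$ and $\Eq(\alpha)=\{u^*\}$.
\end{Prop}
\begin{proof}
For each follower $i$, each member of a countable base of $P_0\times P_i$ and each label $l$, choose a pair $(b,v)$ in this member. Take the points $v$ distinct and different from $u_i^*$, and give $v$ the label $l$. Keep rule 1, with $K_i$ as in the proof of Theorem \ref{th_static}. Let $M_i(u_{-i})=\max_{u_0,u_i}J_i$. At a profile with at least two deviators and winner $i$, the leader plays $b$ if $u_i=v$ for a chosen pair $(b,v)$ with $J_i(b,u)<M_i(u_{-i})$. Otherwise she minimizes $J_i(\cdot,u)$.

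By (I), the winner gets less than $M_i(u_{-i})$. By connectedness, the pairs in $P_0\times P_i$ that give him a payoff strictly between his current one and $M_i(u_{-i})$ form a nonempty open set. It contains chosen pairs with every label. So he has a profitable deviation.
\end{proof}

\subsection{Case of Generic Payoffs}

In this subsection $n\geq2$, and each $P_i\subset\mathbb{R}^{d_i}$, $i=0,\ldots,n$, is a convex body, that is, a compact convex set with nonempty interior ($d_i\geq1$). Choose followers $i\neq j$ and scalar coordinates $s,y,z$ of $u_0,u_i,u_j$ respectively. For smooth payoffs, at points where $\partial_sJ_i\,\partial_sJ_j\neq0$, put
$$p=\frac{\partial_yJ_i}{\partial_sJ_i},\qquad q=\frac{\partial_zJ_j}{\partial_sJ_j},\qquad
\kappa=\partial_zp-q\,\partial_sp-\partial_yq+p\,\partial_sq.$$
Follower $i$ is indifferent along the vector field $Y=\partial_y-p\,\partial_s$, and follower $j$ along $Z=\partial_z-q\,\partial_s$. Their commutator is $[Y,Z]=\kappa\,\partial_s$.

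\begin{Lm}\label{lm_curv}
Let $J_1,\ldots,J_n$ be real analytic near $W$ and satisfy (I). If, for some choice of $i,j,s,y,z$, the function $\kappa$ is defined and nonzero at one interior point of $W$, then the game is cyclic.
\end{Lm}
\begin{proof}
Let $\Omega$ be the set of interior points where $\kappa$ is defined and nonzero. The function $\kappa(\partial_sJ_i\,\partial_sJ_j)^2$ is a polynomial in the derivatives of $J_i$ and $J_j$. Both this function and $\partial_sJ_i\,\partial_sJ_j$ are analytic and not identically zero. So $\Omega$ is dense in $W$.

We show that a lasso starts at each $w\in\Omega$. If $\partial_sJ_i(w)$ and $\partial_sJ_j(w)$ have opposite signs, a small shift of $s$ gives $w\to_iw'\to_jw$. Otherwise, reversing $s$ if necessary, assume that both are positive. Follow the fields $Y,Z,-Y,-Z$ from $w$, each for time $h$. The end point differs from $w$ only in the coordinate $s$, by $\kappa(w)h^2+O(h^3)$. The order $Z,Y,-Z,-Y$ reverses the sign of the main term. Fix the order and a small $h$ so that $s$ decreases.

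Now increase $s$ by a small $\eta>0$ after each of the first three legs. By continuity the fourth leg still ends below $w$, and one more increase of $s$ leads back to $w$. Each leg changes only $s$ and a coordinate of one follower, and keeps his payoff constant. The subsequent increase of $s$ raises this payoff. We have obtained a closed path of four improvements.

It remains to reach $\Omega$. Fix $u\in P$. By (I) and analyticity there is an interior point $u_0$ of $P_0$ with $\nabla_{u_0}J_k(u_0,u)\neq0$ for all $k\geq1$. Small shifts of $u_0$ along these gradients give a path
$$(u_0,u)=w^0\to_1w^1\to_2\ldots\to_nw^n.$$
It remains a path if, for each $k$, follower $k$ switches at step $k$ to any strategy close to $u_k$, and the last action of the leader is changed slightly. So every point of some neighborhood of $w^n$ in $W$ can be reached from $w^0$. This neighborhood meets $\Omega$.
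\end{proof}

\begin{Lm}\label{lm_poly}
Let $J_1,\ldots,J_n$ be polynomials of degree less than $N$, and let $s,y,z$ be the first coordinates of $u_0,u_1,u_2$. For every $\delta>0$ the game with the followers' payoffs
$$J_1+\delta s^N(s+yz),\qquad J_k+\delta s^{N+1}\quad(k=2,\ldots,n)$$
is cyclic.
\end{Lm}
\begin{proof}
The term $\delta s^{N+1}$ ensures (I). Take $i=1$, $j=2$, put $y=z=0$, and let $s\to\infty$ with the other coordinates fixed. The denominators of $p$ and $q$ are $\delta(N+1)s^N+O(s^{N-1})$. The quantities $p,q,\partial_sp,\partial_sq,\partial_yq$ tend to zero, while $\partial_zp\to1/(N+1)$. Hence the rational function $\kappa$ is not identically zero, and Lemma \ref{lm_curv} applies.
\end{proof}

\begin{Th}\label{th_generic}
Let $n\geq2$ and let the strategy sets be convex bodies.
\begin{enumerate}
\item For each $r=0,1,2,\ldots$ the followers' payoffs of cyclic games form an open dense subset of $C^r(W)^n$.
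\item We have $G=V$ on a residual subset of $C(W)^{n+1}$.
\item Let $d_0=1$, and let the followers' payoffs be analytic with $\partial J_i/\partial u_0>0$. If the game is not cyclic, then near each interior outcome it has an ordinal potential. That is, there is a function $\Pi$ such that, for outcomes with the same $u_{-i}$, the relation $w\to_iw'$ is equivalent to $\Pi(w')>\Pi(w)$.
\end{enumerate}
\end{Th}
\begin{proof}
If $\Eq_\eps(\alpha)=\varnothing$, then $\Eq_{\eps/2}(\alpha)=\varnothing$ after any change of the payoffs by at most $\eps/4$. So openness follows from Lemma \ref{lm_cyc}. Density follows from Lemma \ref{lm_poly} and the density of polynomials.

The functions $m_i$ depend continuously on $J=(J_0,\ldots,J_n)$ in the uniform norm. Hence $V^\circ$ is a lower semicontinuous function of $J$ with values in $[-\infty,\infty)$, and its points of continuity form a residual set. Let $J$ be such a point. We claim that $V^\circ(J)=V(J)$. We may assume that $\mathcal{B}\neq\varnothing$; let $w^*$ maximize $J_0$ on $\mathcal{B}$. Add $\delta\max\{0,1-|u_0-u_0^*|/\rho\}$ to the payoff of every follower. Then $J_i(w^*)$ increases by $\delta$. For small $\rho$ the set $P_0$ contains a point at distance exactly $\rho$ from $u_0^*$. So each minimum of $J_i$ over $u_0$ increases by at most the modulus of continuity of $J_i$ at $2\rho$, which is less than $\delta$ for small $\rho$. Thus $w^*\in\mathcal{B}^\circ$ in the perturbed game $J'$, and $V^\circ(J')\geq V(J)$. Letting $\delta\to0$ proves the claim. If the game is also cyclic, Theorem \ref{th_static} gives $G=V$.

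In the third statement all functions $\kappa$ vanish by Lemma \ref{lm_curv}. Hence the indifference fields of different followers commute. Two fields of the same follower $i$ also commute, because their commutator is a multiple of $\partial_s$ and annihilates $J_i$. By the Frobenius theorem all these fields have a common local first integral $\Pi$ with $\partial_s\Pi>0$. In the local coordinates $(\Pi,u)$ the function $J_i$ does not depend on $u_i$ and is strictly increasing in $\Pi$.
\end{proof}

Return to game (\ref{example}) and replace $J_1$ by $u_0+\delta u_0^2-u_1$, where $\delta>0$. Then $V^\circ=1$ and $\kappa=2\delta/(1+2\delta u_0)^2\neq0$. So the guaranteed payoff jumps from $1/n$ to $1$. The price is a small tolerance $\eps$. Indeed, for any $\alpha$ the function $\Pi(\alpha[u],u)$ is an exact potential of the followers' game in (\ref{example}), and it is nonnegative at $u=0$. Its near maximizers give, for each $\eta>0$, an $\eta$-equilibrium with $\Pi\geq0$, hence with $J_0\leq1/n$. This profile is an $(\eta+\delta)$-equilibrium of the perturbed game. Thus a guarantee above $1/n$ requires $\eps\leq\delta$.

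\subsection{Case of Correlated Followers}

The strategy of Lemma \ref{lm_suf} may leave mixed equilibria. They can be removed if the followers disagree about the leader's action.
\begin{itemize}
\item[(O)] For every $u\in P$ and all followers $i<j$ there are $a,b\in P_0$ with $J_i(a,u)>J_i(b,u)$ and $J_j(b,u)>J_j(a,u)$.
\end{itemize}
For a Borel strategy $\alpha$, a \emph{correlated $\eps$-equilibrium} is a Borel probability measure $\mu$ on $P$ such that
$$\int_P\bigl(J_i[\alpha,\varphi(u_i),u_{-i}]-J_i[\alpha,u]\bigr)\,\mu(du)\leq\eps$$
for all $i\geq1$ and all Borel maps $\varphi:P_i\to P_i$. Mixed $\eps$-equilibria are a special case.

\begin{Th}\label{th_corr}
Let $n\geq2$.
\begin{enumerate}
\item Under the assumptions of Theorem \ref{th_static} and condition (O), for every $w^*\in\mathcal{B}^\circ$ there are a Borel strategy $\alpha$ and a constant $L$ such that $\alpha[u^*]=u_0^*$, $u^*\in\Eq(\alpha)$, and
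$$\mu(\{u^*\})\geq1-L\eps$$
for every $\eps\geq0$ and every correlated $\eps$-equilibrium $\mu$.
\item If the strategy sets are convex bodies and $d_0\geq2$, then (O) holds on an open dense subset of $C^r(W)^n$, $r=0,1,2,\ldots$
\end{enumerate}
\end{Th}
\begin{proof}
By compactness there are $\gamma,\rho>0$ with two properties. First, on any subset of $P$ of diameter at most $\rho$ and for any $i<j$, one pair $a,b$ satisfies (O) with both differences at least $\gamma$. Second, on any subset of $P_i$ of diameter at most $\rho$, one action $u_0$ satisfies $J_i(u_0,u_i,u^*_{-i})\leq J_i(w^*)-\gamma$. Call this action a punishment.

Cover $P_i$ by finitely many open sets $O_l$ of diameter at most $\rho$. The nonempty sets
$$\overline{O_l}\setminus\Bigl(\{u_i^*\}\cup\bigcup_{k<l}\overline{O_k}\Bigr)$$
partition $P_i\setminus\{u_i^*\}$. Call them cells. A cell is relatively open in $\overline{O_l}$, so it has no isolated points. Choose in each cell a dense sequence of distinct points; every tail of it is still dense. The \emph{rank} of a point is its number in the sequence, and all other points have rank $0$.

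Put $\alpha[u^*]=u_0^*$. A sole deviator receives the punishment for his cell. If there are several deviators, let $i<j$ be the two with the smallest numbers. Take a pair $a,b$ as above, depending only on the set of deviators and their cells. The leader plays $a$ if the rank of $u_i$ is at least that of $u_j$; we then say that $j$ loses. Otherwise she plays $b$, and $i$ loses. This strategy is Borel, and $u^*\in\Eq(\alpha)$.

Let $R$ be the set of profiles with at least two deviators. Define $\varphi_i^N$ as follows. It fixes $u_i^*$, and sends any other $u_i$ to the point of least rank greater than $N$ among the points of the same cell within distance $1/N$ of $u_i$. This deviation preserves the deviators and their cells. For fixed $u$ and large $N$ it changes the leader's action only if $i$ loses at $u$, and then it changes it in his favor. Hence his gain converges as $N\to\infty$, to a limit at least $\gamma$ if he loses at $u$ and to zero otherwise. Dominated convergence and summation over $i$ give $\gamma\mu(R)\leq n\eps$.

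Let $R_i$ be the set where $i$ is the only deviator. The deviation $\varphi\equiv u_i^*$ gains at least $\gamma$ on $R_i$, loses at most $2\max|J_i|$ on $R$, and changes nothing elsewhere. So $\gamma\mu(R_i)\leq\eps+2\max|J_i|\,\mu(R)$. Adding these estimates proves the first statement.

The uniform margin $\gamma$ shows that (O) is an open condition. For density let the $J_i$ be polynomials of degree less than $N$. Add $\delta(s_1^N+i\,s_2^N)$ to $J_i$, where $s_1,s_2$ are two coordinates of $u_0$. For each $u$, the Jacobian determinant of $(J_i,J_j)$ with respect to $(s_1,s_2)$ becomes a polynomial in $u_0$ with leading term $\delta^2N^2(j-i)(s_1s_2)^{N-1}$. At an interior point of $P_0$ where it is nonzero, some direction increases $J_i$ and decreases $J_j$. This gives (O).
\end{proof}

We leave open whether mixed equilibria can generically be removed when $d_0=1$.

\section{Guaranteed Solutions for Differential Games}\label{sec_diff}

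Let $n\geq2$. Consider the system
$$\dot x=f(t,x,u_0,u),\quad t\in[0,T],\quad x\in\mathbb{R}^d,\quad x(0)=x_0,\quad u_i\in P_i,$$
with compact metric sets $P_i$. The payoff of player $i$ from the position $(t_*,x_*)$ is
$$J_i(t_*,x_*,u_0,u)=\sigma_i(x(T))+\int_{t_*}^Tg_i(t,x(t),u_0(t),u(t))\,dt.$$
The position is omitted when it is $(0,x_0)$. The functions $f,g_i,\sigma_i$ are continuous. Uniformly in the other variables, $f$ is locally Lipschitz and has at most linear growth in $x$. Fix a closed ball $X$ containing all motions from $(0,x_0)$.

As in \cite{Av}, the followers choose measurable open-loop controls. Controls equal almost everywhere are identified. The leader chooses a nonanticipative strategy $\alpha$: if $u=u'$ on $[0,t]$, then $\alpha[u]=\alpha[u']$ on $[0,t]$. The sets $\Eq_\eps(\alpha)$, $\Eq(\alpha)$ and the number $G$ are defined as before.

For a pair of controls $w^*=(u_0^*,u^*)$ with motion $x^*(\cdot)$ put
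$$m_i(t)=J_i(t,x^*(t),u_0^*,u^*)-\inf_\alpha\sup_{u_i}J_i\bigl(t,x^*(t),\alpha[u_i,u^*_{-i}],u_i,u^*_{-i}\bigr),$$
where $\alpha$ ranges over the nonanticipative strategies on $[t,T]$. The solutions in \cite{Av} maximize $J_0$ over the set $\mathcal{C}$ of pairs with $m_i(t)\geq0$ for all followers and all $t$. Note that always $m_i(T)=0$. Let $\mathcal{C}^\circ$ be the set of pairs such that $\inf_{[0,\theta]}m_i>0$ for all followers and all $\theta<T$.

\begin{De}
The differential game is \emph{terminally cyclic} if there are times $\theta_1<\theta_2<\ldots$ in $(0,T)$ tending to $T$ and numbers $\eps_k>0$ with the following property. For all $k$ and $x\in X$, in the game starting at $(\theta_k,x)$ the leader has a nonanticipative strategy $\beta_{k,x}$ without $\eps_k$-equilibria.
\end{De}

\begin{Th}\label{th_diff}
Let the game be terminally cyclic and $w^*\in\mathcal{C}^\circ$. Then there is a nonanticipative strategy $\alpha$ such that
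\begin{enumerate}
\item $\alpha[u^*]=u_0^*$ and $\Eq(\alpha)=\{u^*\}$;
\item for every $\theta<T$ there is $\eps>0$ such that all $\eps$-equilibria coincide with $u^*$ on $[0,\theta]$.
\end{enumerate}
Consequently, $G\geq\sup_{\mathcal{C}^\circ}J_0$.
\end{Th}
\begin{proof}
For $t<T$ and each follower $i$ choose a nonanticipative map $\pi_{i,t}$ from his controls to the leader's controls on $[t,T]$. Choose it so that, from $(t,x^*(t))$ and with the others playing $u^*_{-i}$, his payoff never exceeds $J_i(t,x^*(t),u_0^*,u^*)-m_i(t)/2$.

For a profile $u$ let $\tau_j$ be the largest $t$ such that $u_j=u_j^*$ on $[0,t]$. Let $\tau'\leq\tau''$ be the two smallest of these $n$ numbers, counted with multiplicity. Let $i$ be the least index with $\tau_i=\tau'$. If $\tau''<T$, let $\vartheta=\theta_k$ be the first term of the sequence exceeding $\tau''$. Otherwise let $\vartheta=T$. Put
$$\alpha[u](t)=\left\{\begin{array}{ll}
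u_0^*(t), & t<\tau',\\
\pi_{i,\tau'}[u_i](t), & \tau'\leq t<\vartheta,\\
\beta_{k,x(\vartheta)}[u](t), & \vartheta\leq t<T.
\end{array}\right.$$
Here $x(\vartheta)$ is the state produced by the first two lines. If two profiles coincide on $[0,t]$, they have the same numbers $\min\{\tau_j,t\}$. So each switching time is either at least $t$ for both, or is common to both together with the rule that follows it. Hence $\alpha$ is nonanticipative.

If $u_i\neq u_i^*$ and the others play $u^*_{-i}$, then $\vartheta=T$ and
\begin{equation}\label{sole}
J_i[\alpha,u_i,u^*_{-i}]\leq J_i(w^*)-m_i(\tau_i)/2.
\end{equation}
So $u^*$ is an equilibrium and $(u_i,u^*_{-i})$ is not. If $\tau''<T$ and $\vartheta=\theta_k$, a change of the controls on $[\theta_k,T]$ affects neither $k$ nor the play before $\theta_k$. By the choice of $\beta_{k,x}$ some follower gains more than $\eps_k$ by such a change. This proves the first statement.

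There is a function $\omega$ with $\omega(t)\to0$ as $t\to T$ such that pairs of controls coinciding on $[0,t]$ give payoffs differing by at most $\omega(t)$. Let $m=\min_i\inf_{[0,\theta]}m_i$. Choose $k$ with $\theta_k>\theta$ and $\omega(\theta_k)<m/8$. Put $\eps=\min\{\eps_1,\ldots,\eps_k,m/4\}$, and let $u\in\Eq_\eps(\alpha)$. By the previous paragraph $\tau''\geq\theta_k$, so $u_{-i}=u^*_{-i}$ on $[0,\theta_k]$. Suppose that $\tau'\leq\theta$. Nonanticipation and (\ref{sole}) give
$$J_i[\alpha,u]\leq J_i(w^*)-m/2+\omega(\theta_k),\qquad J_i[\alpha,u_i^*,u_{-i}]\geq J_i(w^*)-\omega(\theta_k).$$
Follower $i$ gains more than $m/4$ by playing $u_i^*$, which is a contradiction. This proves the second statement. It yields $G\geq J_0(w^*)-\omega(\theta)$ for every $\theta<T$.
\end{proof}

Consider a dynamic version of (\ref{example}), with $P_i=[0,1]$ and discount rates $r_i\geq0$:
$$J_0=\frac1n\int_0^T\sum_{i=1}^nu_i\,dt,\qquad J_i=\int_0^Te^{-r_it}(u_0-u_i)\,dt.$$
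The constant controls $u_0=1$, $u_i=1-\eta$ belong to $\mathcal{C}^\circ$, so $\sup_{\mathcal{C}^\circ}J_0=T$. If all $r_i$ vanish, then $\int_0^T\Pi\,dt$ is an exact potential, and the argument following Theorem \ref{th_generic} gives $G\leq T/n$.

If $r_1\neq r_2$, then $G=T$. The reason is that these two followers disagree about the timing of the bonus (compare \cite{LP}). Fix $\theta<T$ and $\theta'\in(\theta,T)$. The functions $e^{-r_1t}$ and $e^{-r_2t}$ are linearly independent on $[\theta',T]$. So there are controls $a,b$ of the leader on this interval and $\gamma>0$ such that follower 1 prefers $a$ and follower 2 prefers $b$, each by at least $\gamma$. Take $0<h<\min\{\gamma/2,\theta'-\theta\}$. The leader plays $0$ on $[\theta,\theta']$. Then she plays $a$ if exactly one of $u_1,u_2$ vanishes on $[\theta,\theta+h]$, and $b$ otherwise. Either follower can reverse her choice at a cost of at most $h$. Hence there is no $\gamma/2$-equilibrium, and the game is terminally cyclic.

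\section{Existence of Guaranteeing Strategies for Differential Games}\label{sec_ex}

We now derive terminal cyclicity from the static theory. Assume that $\sigma_1,\ldots,\sigma_n$ are continuously differentiable. For $x\in X$ let $\Gamma(x)$ be the static game on $W$ with the followers' payoffs
$$H_i(x;u_0,u)=\langle\nabla\sigma_i(x),f(T,x,u_0,u)\rangle+g_i(T,x,u_0,u).$$

\begin{Th}\label{th_ex}
Let $n\geq2$, let the followers' terminal payoffs be of class $C^1$, and let $P_1,\ldots,P_n$ have no isolated points.
\begin{enumerate}
\item If $\Gamma(x)$ is cyclic for every $x\in X$, then the differential game is terminally cyclic. Hence every pair in $\mathcal{C}^\circ$ is the outcome of the unique pure open-loop equilibrium of some nonanticipative strategy.
\item Let $P_0,\ldots,P_n$ be convex bodies, and fix $f$ and the $\sigma_i$. Then the hypothesis of the first statement holds for an open dense set of continuous $(g_1,\ldots,g_n)$, in the topology of uniform convergence on compact sets.
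\end{enumerate}
\end{Th}
\begin{proof}
Apply Lemma \ref{lm_cyc} to $\Gamma(x)$. The resulting strategy and finite sets also work at all nearby states, with half the gain. By compactness of $X$ there is one $\eps>0$ with the following property. For each $x\in X$ there are a Borel map $a_x:P\to P_0$ and finite sets $F_{i,x}$ such that, in $\Gamma(x)$ under $a_x$, at every profile some follower $i$ gains more than $\eps$ by switching to a point of $F_{i,x}$.

In the game starting at $(\theta,x)$ let the leader use $\beta[u](t)=a_x[u(t)]$. This strategy is nonanticipative. Differentiating $\sigma_i$ along the motion and using uniform continuity, we get
$$J_i(\theta,x,u_0,u)=\sigma_i(x)+\int_\theta^TH_i(x;u_0(t),u(t))\,dt+o(T-\theta),$$
uniformly in $x\in X$ and in the controls. Fix a profile $u$. For each $t$ take the first pair, consisting of a follower $i$ and a point of $F_{i,x}$, that gains more than $\eps$ at $u(t)$. This choice is measurable. Some follower is chosen on a set of measure at least $(T-\theta)/n$. By switching to the chosen points on this set he gains at least $\eps(T-\theta)/n-o(T-\theta)$. For $\theta$ close to $T$ this exceeds $\eps(T-\theta)/(2n)$. Thus the game is terminally cyclic, and Theorem \ref{th_diff} applies.

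Let us prove the second statement. Change the functions $g_i(T,\cdot)$ on $X\times W$ by at most $\eps/4$. Then $a_x$ has no $\eps/2$-equilibrium in the new game $\Gamma(x)$, which is therefore cyclic by Lemma \ref{lm_cyc}. This proves openness.

For density, approximate the functions $H_i$ on $X\times W$ by polynomials in $(x,u_0,u)$ of degree less than some $N$. Add the terms of Lemma \ref{lm_poly} with a small $\delta$. These terms do not depend on $x$, so the resulting functions $\widetilde H_i$ define a cyclic game for every $x\in X$. Extend $\widetilde H_i-H_i$ to all $x\in\mathbb{R}^d$ by projecting $x$ onto the ball $X$, and add this uniformly small function to $g_i$. The dynamics and $X$ are unchanged, and $H_i$ is replaced by $\widetilde H_i$.
\end{proof}

\end{document}
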